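# The Price of a Data-Driven Graph in Kernel Measures of Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel measure of association of Deb, Ghosal and Sen averages a kernel of the responses over the $k$-nearest neighbor graph of the covariates. The power of the resulting independence test depends heavily on $k$, and it has been suggested that its normal null limit survives a data-driven choice of $k$. We ask what such a choice costs. The normal limit can fail for every kernel, and the size of the test can tend to one. Once the kernel is centered and the edges are weighted equally, the cost is universal: the largest standardized statistic over $1\le k<n$ obeys the Darling–Erdős law, with constants free of the space, the kernel and the marginals. The law holds for Brownian covariates, although it fails on some compact metric spaces. For Euclidean covariates, the resulting tuning-free test adapts to smoothness and intrinsic dimension. Conditionally on the covariates it attains the exact detection boundary. If the best graph has signal-to-noise ratio $\sqrt{2\log\log n}+t$, its local power is at least $\Phi(t)$, and no level $\alpha$ test can guarantee more than $\alpha+(1-\alpha)\Phi(t)$.

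## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)\sim\mu$. Here $X$ lies in a separable metric space $(\mathcal X,\rho)$, and $Y$ lies in a space that carries a measurable kernel $K$ with separable reproducing kernel Hilbert space $\mathcal H$. Write $\phi(y)=K(\cdot,y)$ and $g(x)=\mathbb E[\phi(Y)\mid X=x]$. Building on [5, 7], Deb, Ghosal and Sen [12] studied
$$\eta_K(\mu)=\frac{\mathbb E\|g(X)-\mathbb Eg(X)\|^2}{\mathbb E\|\phi(Y)-\mathbb E\phi(Y)\|^2}.$$
For characteristic $K$, this is $0$ exactly under independence and $1$ exactly when $Y$ is a function of $X$. Their estimator, called KMAc, has numerator
$$N_k=\frac1n\sum_{i=1}^n\frac1{d_i}\sum_{j\sim i}K(Y_i,Y_j)-\frac1{n(n-1)}\sum_{i\ne j}K(Y_i,Y_j),$$
where adjacency $j\sim i$ and the degrees $d_i$ refer to the undirected $k$-nearest neighbor graph ($k$-NNG) of the $X_i$. Under independence, a studentized version $\mathsf T_k=\sqrt nN_k/\tilde S_k$ is asymptotically standard normal, uniformly over a class of graphs with polylogarithmic degrees [12, Theorem 4.1].

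No single $k$ serves all alternatives. In the simulations of [12], $k=20$ beats $k=1$ for a linear signal, and the order is reversed for a sinusoid. One would therefore like the data to choose. Remark 4.2 of [12] infers from the uniform CLT that $k\le(\log n)^6$ may be selected by a data-dependent rule. However, a rule that adapts to the signal must look at the responses. Its null behavior depends on the joint law of the $\mathsf T_k$, which a uniform bound on their marginals does not control.

Throughout, we assume that $K(Y,Y)$ has finite moments of all orders and that
$$\sigma^2:=\mathbb E\langle\phi(Y_1)-\mathbb E\phi(Y),\ \phi(Y_2)-\mathbb E\phi(Y)\rangle^2>0.$$
Positivity is automatic if $K$ is characteristic and $Y$ is nondegenerate. Our first result (see Appendix A.1 for a proof) shows that the choice of $k$ is never free. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.

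**Proposition 1.1.** *Let $X\in\mathbb R^d$ be independent of $Y$, with almost surely distinct interpoint distances, and let $\kappa_n\to\infty$. Then*
$$\liminf_{n\to\infty}\ \mathbb P\Big(\max_{k\le\kappa_n}\mathsf T_k>z_\alpha\Big)>\alpha .$$
*The limit is $1$ if $\mathbb E[K(Y_1,Y_2)\mid Y_1]$ is constant, for instance if $Y$ is a fair sign and $K(y,y')=yy'$.*

This prompts the question that we study:

*"What is the price of letting the data choose the graph, and can any test pay less?"*

We answer it for a centered, equally weighted form $Z_k$ of $\mathsf T_k$, defined in (2.1). Our findings are as follows.

1. Under independence, $\max_kZ_k$ obeys the Darling–Erdős law (Theorem 3.1). The search may run over any growing range $k\le\kappa_n$, including all $k<n$. The critical value depends only on $\kappa_n$ and $\alpha$.
2. Balanced degrees are not needed. For small $k$, a single point may be the neighbor of $n/(\log n)^c$ others, with $c>0$ arbitrary. This covers Brownian motion and many other functional covariates (Proposition 2.1). Some restriction is necessary (Proposition 3.1).
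3. The price is unavoidable. An oracle who knows $k$ needs signal-to-noise ratio $z_\alpha+t$ to reach power $\Phi(t)$. Our test needs $\sqrt{2\log\log n}+t$, and as $\alpha\to0$ this is optimal up to an additive $o(1)$ (Theorem 4.1).
4. The test adapts to unknown smoothness and intrinsic dimension. It detects a fixed direction of dependence at the parametric rate, up to a factor $(\log\log n)^{1/4}$ (Theorem 4.2).

### 1.1. Related works

The null theory of graph statistics concerns one graph at a time. Hörmann and Strenger [15] showed that functional data can produce polynomially large degrees, and proved a CLT for the Azadkia–Chatterjee coefficient when the maximal degree is $o_P(n^{1/4})$. Two-sample statistics on graphs of growing degree are treated in [3, 25]. Chatterjee's coefficient has detection threshold $n^{-1/4}$ [4]. Lin and Han [20] brought this close to $n^{-1/2}$ for real variables by using a prespecified, growing number of neighbors.

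Two papers come closer to our question. Ruth and Koyak [22] accumulated a change-point statistic over successive matchings and observed a Brownian bridge covariance. The martingale test of [26] lets neighborhood sizes depend on past observations. We know of no limit law for a graph statistic maximized over $k$.

The $\log\log n$ cost of adaptive testing goes back to Spokoiny [23], and sharp asymptotics in Gaussian models are developed in [16]. Kernel tests that aggregate over bandwidths and are calibrated by permutation appear in [1, 19]. Darling–Erdős limits [11] were used for Neyman's truncation by Fan [13], and for bandwidth snooping by Armstrong and Kolesár [2].

Our Gaussian comparison combines the smooth maximum of [9] with ideas of de Jong [17] and Koike [18] on quadratic forms. The lower bound uses the Hubbard–Stratonovich representation and the truncated second moment method [16].

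### 1.2. Organization

Section 2 defines the statistic and verifies our assumptions in examples. Section 3 gives the null law, and Section 4 treats power. Proofs, technical lemmas and quoted results are in Appendices A, B and C.

## 2. Graph paths and the scan statistic

A *graph path* is an increasing sequence of simple undirected graphs $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{n-1}$ on $\{1,\dots,n\}$, built from the $X_i$ alone. Let $\mathcal E_k$ be the edge set of $\mathcal G_k$, with $\mathcal E_0=\emptyset$. Let $m_k=|\mathcal E_k|$, and let $\Delta_k$ be the maximal degree. We use the following conditions, in which $C_0$ and $c_0$ are positive constants.

* **(G1)** For every $k$, we have $m_k\ge nk/4$, and the edges of $\mathcal E_k\setminus\mathcal E_{k-1}$ can be oriented so that at most one leaves each vertex.
* **(G2)** With probability tending to one, $\Delta_k\le C_0\,n\,\{\log(en/k)\}^{-c_0}$ for all $k$.
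* **(G3)** Almost surely, $\Delta_k\le C_0k$ for all $k$.

Condition (G1) gives $m_k-m_{k-1}\le n$. It holds for the $k$-NNG with any fixed tie-breaking, by orienting each new edge from a point to its $k$th neighbor. Condition (G3) corresponds to assumption (A3) of [12] and implies (G2).

Let $\bar\phi=n^{-1}\sum_i\phi(Y_i)$, and let $\hat h_{ij}=\langle\phi(Y_i)-\bar\phi,\phi(Y_j)-\bar\phi\rangle$ be the doubly centered kernel matrix. For $\kappa_n\le n-1$, define
$$\hat S_k=\sum_{\{i,j\}\in\mathcal E_k}\hat h_{ij},\qquad \hat\sigma^2=\binom n2^{-1}\sum_{i<j}\hat h_{ij}^2,\qquad Z_k=\frac{\hat S_k}{\hat\sigma\sqrt{m_k}},\qquad M_n=\max_{k\le\kappa_n}Z_k. \tag{2.1}$$

**Remark 2.1 (Relation to KMAc).** On a regular graph, $\hat S_k/m_k=N_k-D_n/n$, where $D_n$ is the denominator of KMAc. On an irregular graph, $N_k$ contains a linear term driven by the degrees; see (A.1). Centering removes this term, and equal weights make the increments in $k$ asymptotically uncorrelated. Our limit law concerns $Z_k$, and we do not claim it for $\mathsf T_k$. For the $k$-NNG, all the $Z_k$ can be computed together in $O(n^2\log n)$ time.

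### 2.1. When do (G2) and (G3) hold?

See Appendix A.2 for a proof of the following result.

**Proposition 2.1.**

*(a) In $\mathbb R^d$ with distinct interpoint distances, the $k$-NNG satisfies (G3).*

*(b) In any metric space, let $\mathcal G_k$ add to $\mathcal G_{k-1}$ a maximal matching of unused pairs, chosen greedily by length. Then (G1) and (G3) hold for every sample.*

*(c) Suppose there are $C,c>0$ such that, for all $r\in(0,1]$, every ball of radius $r$ has $\mu_X$-mass at most $Cr^c$, and some $\exp(Cr^{-1/c})$ such balls cover mass at least $1-Cr^c$. Then the $k$-NNG satisfies (G2).*

Part (c) applies in $C[0,1]$ and $L^2[0,1]$ whenever some Hölder norm of $X$ is integrable and $\int_0^1X$ has a bounded density. The density bounds the mass of balls. The $\gamma$-Hölder ball of radius $1/r$ has mass $1-O(r)$ and metric entropy $O(r^{-2/\gamma})$ at scale $r$. Thus Brownian motion and all fractional Brownian motions are included.

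## 3. A Darling–Erdős law when $\mu=\mu_X\otimes\mu_Y$

Let $B$ be an independent standard Brownian motion, and put
$$u_n=\sqrt{2\log\log\kappa_n},\qquad v_n=2\log\log\kappa_n+\tfrac12\log\log\log\kappa_n-\tfrac12\log(4\pi).$$
The following is our main result (see Appendix A.3 for a proof).

**Theorem 3.1.** *Let $X$ and $Y$ be independent, and assume (G1).*

*(a) If (G2) holds and $\kappa_n\to\infty$, then for every real $x$,*
$$\mathbb P(u_nM_n-v_n\le x)\longrightarrow\exp(-e^{-x}).$$

*(b) If (G3) holds and $\kappa_n\le n^{1-\epsilon}$ for some $\epsilon>0$, then there are $C,c>0$ such that, almost surely,*
$$\sup_x\Big|\mathbb P(M_n\le x\mid X_1,\dots,X_n)-\mathbb P\Big(\max_{k\le\kappa_n}\frac{B(m_k)}{\sqrt{m_k}}\le x\ \Big|\ X_1,\dots,X_n\Big)\Big|\le Cn^{-c}.$$

We therefore reject independence when
$$M_n>c_{n,\alpha}:=\frac{v_n-\log\{-\log(1-\alpha)\}}{u_n}=u_n+o(1). \tag{3.1}$$
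This test has asymptotic size $\alpha$. For any selection rule $\hat k\le\kappa_n$, rejecting when $Z_{\hat k}>c_{n,\alpha}$ has asymptotic size at most $\alpha$.

**Remark 3.1 (Calibration).** Convergence to the Gumbel law is slow. Part (b) gives a calibration with polynomial error that requires only the edge counts and a simulated Gaussian random walk.

One might hope that (G2) is automatic for a nonatomic law on a compact space. It is not, and the conclusion can fail with it (see Appendix A.4 for a proof).

**Proposition 3.1.** *There is a nonatomic law $\mu_X$ on a compact metric space with the following property. Let $Y$ be an independent fair sign, $K(y,y')=yy'$ and $\kappa_n=n-1$. Then, for the $k$-NNG and every $\alpha$,*
$$\limsup_{n\to\infty}\mathbb P(M_n>c_{n,\alpha})\ge1/2.$$

We do not determine the weakest degree condition under which Theorem 3.1(a) holds. The matchings of Proposition 2.1(b) avoid the issue in every space.

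## 4. Power of the scan test

In this section $K$ is bounded and $\kappa_n=n-1$.

### 4.1. The exact detection boundary

We condition on the covariates. The graph path is then deterministic, and the responses are independent with laws $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$. Fix a reference law $\nu$, and let $\sigma>0$ be computed under $\nu$. Put $g_i=\int\phi\,d\nu_i$ and $\delta_i=g_i-n^{-1}\sum_jg_j$. Define
$$\Lambda_k=\frac1{\sigma\sqrt{m_k}}\sum_{\{i,j\}\in\mathcal E_k}\langle\delta_i,\delta_j\rangle,\qquad\gamma=\max_i\|\nu_i-\nu\|_{\rm TV}.$$
The quantity $\Lambda_k$ is the signal-to-noise ratio of the $k$th graph. For $t\in\mathbb R$, consider the local alternatives
$$\mathcal A_n(t)=\big\{\boldsymbol\nu:\ \text{some } k \text{ satisfies }\Lambda_k\ge u_n+t\ \text{ and }\ k\gamma^2\le1/\log n\big\}.$$
The second condition ensures that the alternative shifts the $k$th statistic without changing its asymptotic variance (Lemma B.5). See Appendix A.5 for a proof of the next result.

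**Theorem 4.1.** *For any deterministic graph paths satisfying (G1) and (G3), and any $t\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \inf_{\boldsymbol\nu\in\mathcal A_n(t)}\mathbb P_{\boldsymbol\nu}(M_n>c_{n,\alpha})\ge\Phi(t).$$
*Conversely, every sequence of tests $\psi_n$ with asymptotic size at most $\alpha$ under $\nu^{\otimes n}$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{\boldsymbol\nu\in\mathcal A_n(t)}\mathbb E_{\boldsymbol\nu}\psi_n\le\alpha+(1-\alpha)\Phi(t).$$

The minimax sum of the two error probabilities therefore tends to $1-\Phi(t)$. The test (3.1) attains it when $\alpha\to0$ sufficiently slowly.

**Remark 4.1 (On the lower bound).** The bound holds for each design, kernel and reference law separately, even for tests that know $\nu$. The least favorable alternatives depend on the design and need not be smooth. We do not claim the same constant for smoothness classes under a random design.

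### 4.2. Adaptation to smoothness and intrinsic dimensionality

We return to i.i.d. sampling. Let $\mu_n$ be laws with fixed marginals and conditional mean embeddings $g_n$. See Appendix A.6 for a proof of the following.

**Theorem 4.2.** *Let $X\in\mathbb R^d$ have almost surely distinct interpoint distances, and use the $k$-NNG. The power of (3.1) against $\mu_n$ tends to one in each of the following cases.*

*(a) The support of $\mu_X$ is bounded, and balls of radius $r\le1$ centered in it have mass at least $cr^{d_0}$. Moreover, $\|g_n(x)-g_n(x')\|\le C|x-x'|^\beta$ for some $\beta\in(0,1]$, and $\eta_K(\mu_n)/r_n\to\infty$, where*
$$r_n=\max\Big\{\Big(\frac{\sqrt{2\log\log n}}n\Big)^{4\beta/(4\beta+d_0)},\ n^{-2\beta/d_0}\Big\}.$$

*(b) We have $g_n-\mathbb Eg_n(X)=\epsilon_ng_0$ for a fixed measurable $g_0$, and $n\,\eta_K(\mu_n)/\sqrt{\log\log n}\to\infty$.*

The test uses neither $\beta$ nor $d_0$. For $d_0<4\beta$, the rate in (a) has the form of the optimal adaptive rate in [23], with the intrinsic dimension in the exponent. For $g_0\ne0$, the condition in (b) reads $\epsilon_n\gg n^{-1/2}(\log\log n)^{1/4}$.

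## Appendix A. Proofs of main results

We write $\|\cdot\|_q$ for the $L^q$ norm. Constants may change from line to line, but never depend on $n$ or on the particular graph path. Put
$$\xi_i=\phi(Y_i)-\mathbb E\phi(Y_i),\qquad h_{ij}=\langle\xi_i,\xi_j\rangle,\qquad Z_k^\circ=\frac{\hat S_k}{\sigma\sqrt{m_k}},\qquad G_k=\frac{B(m_k)}{\sqrt{m_k}}.$$
In A.1 and A.3 we condition on the covariates. It then suffices to argue along an arbitrary deterministic sequence of graph paths that obey the assumed degree bounds.

### A.1. Proof of Proposition 1.1

Let $f_i=\langle\xi_i,\mathbb E\phi(Y)\rangle$ and $\tau^2=\mathbb Ef_1^2$. Put $w_k(i,j)=d_i^{-1}+d_j^{-1}$ and $\ell_k(j)=\sum_{i\sim j}d_i^{-1}-1$. Since $K(Y_i,Y_j)=\|\mathbb E\phi(Y)\|^2+f_i+f_j+h_{ij}$,
$$\sqrt nN_k=\frac1{\sqrt n}\sum_{\mathcal E_k}w_k(i,j)h_{ij}+\frac1{\sqrt n}\sum_j\ell_k(j)f_j+o_P(1). \tag{A.1}$$
The variance estimate of [12, Theorem 4.1] can be rewritten as
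$$\tilde S_k^2=\tilde\sigma^2\Big(\frac1n\sum_{\mathcal E_k}w_k^2-\frac2{n-1}\Big)+\frac{\tilde\tau^2}n\sum_j\ell_k(j)^2,$$
where $\tilde\sigma^2$ and $\tilde\tau^2$ are U-statistics with means $\sigma^2$ and $\tau^2$. For fixed $k$, it therefore estimates the variance of the main terms in (A.1) consistently.

By Proposition 2.1(a), $k\le d_i\le C_0k$. Hence the quadratic term in (A.1) has variance of exact order $1/k$, and the linear term has bounded variance. Quadratic and linear terms are uncorrelated. The quadratic terms for $k<l$ have correlation at most $C\sqrt{k/l}$. By (C6) and the Cramér–Wold device, any fixed finite family of the $\mathsf T_k$ is asymptotically Gaussian along subsequences on which the covariances converge.

For $k=1$, the quadratic term carries at least a fixed fraction $c>0$ of the variance. The limiting correlation of $\mathsf T_1$ and $\mathsf T_l$ is thus at most $\sqrt{1-c}+C/\sqrt l$, which is below $1$ for large fixed $l$. This proves the first claim.

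If $\tau=0$, then for any $p$ we can choose $p$ fixed values of $k$ with pairwise correlations at most $1/2$. Slepian's inequality, followed by $p\to\infty$, gives the second claim. ∎

### A.2. Proof of Proposition 2.1

(a) Cover $\mathbb R^d$ by finitely many cones with apex $X_j$ and angular diameter less than $\pi/3$. In each cone, only the $k$ points closest to $X_j$ can have $X_j$ among their $k$ nearest neighbors. This is Stone's argument [24].

(b) Clearly $\Delta_k\le k$. The vertices left unmatched at step $l$ form a clique in $\mathcal G_{l-1}$, so there are at most $l$ of them. Hence $m_k\ge\sum_{l\le k}(n-l)/2\ge nk/4$.

(c) Fix $k$, and put $\ell=\log(en/k)$ and $r=(2C/\ell)^c$. If $r>1/2$, then $\ell$ is bounded and $\Delta_k\le n$ suffices. Otherwise take the assumed cover, which has at most $e^{\ell/2}$ balls.

A point in a covering ball that holds more than $k$ sample points has all its $k$ nearest neighbors within distance $2r$. Therefore
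$$d_j\le k+ke^{\ell/2}+\#\{i:X_i\text{ is not covered}\}+\#\{i\ne j:\rho(X_i,X_j)\le2r\}.$$
The first two terms are $O(ne^{-\ell/2})$. By Hoeffding's inequality and a union bound over $j$ and $k$, the last two are $O(nr^c+n^{2/3})$ simultaneously, with probability tending to one. Since $\ell\le\log(en)$, condition (G2) holds with $c_0=c^2$. ∎

### A.3. Proof of Theorem 3.1

We have $\|\hat h_{ij}-h_{ij}\|_q\le C_qn^{-1/2}$. With the usual variance bound for U-statistics, this gives
$$\|\hat\sigma^2-\sigma^2\|_2\le Cn^{-1/2}. \tag{A.2}$$

*Part (a).* By (A.2), it suffices to treat $Z_k^\circ$. Assume without loss of generality that $c_0\le1$, and put $T=\log\kappa_n$. Let $U(s)=e^{-s/2}B(e^s)$ be the stationary Ornstein–Uhlenbeck process, so that $G_k=U(\log m_k)$.

*The main range.* Let
$$I=\{k:\ T^6\le k\le\min(\kappa_n,ne^{-\sqrt T})\}.$$
On $I$ we have $\Delta_k\le C_0nT^{-c_0/2}$ and $\Delta_k\le n\le nkT^{-6}$. By Lemma B.4, the Kolmogorov distance between $\max_IZ_k^\circ$ and $\max_IG_k$ tends to zero.

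By (G1), the times $\log m_k$, $k\in I$, span an interval of length $T'=T-O(\sqrt T)$, with gaps at most $4T^{-6}$. The $\frac13$-Hölder seminorm of $U$ on a bounded interval is integrable. Hence $\max_IG_k$ differs from the supremum of $U$ over the spanned interval by $O_P(T\cdot T^{-2})$. Since $\log T'=\log T+o(1)$, result (C3) shows that $u_n\max_IZ_k^\circ-v_n$ has the stated limit.

It remains to show that, with probability tending to one, $Z_k^\circ\le0.9u_n$ for all other $k\le\kappa_n$.

*The two ends.* On the ranges $k<T^6$ and $\log(n/k)\le\log T$, inequality (B.2) with $q=4$ bounds the maximum by $O_P((\log T)^{1/4})=o_P(u_n)$.

*The intermediate range.* The remaining $k$ lie in the blocks
$$J_s=\{k:\ T_s<\log(n/k)\le2T_s\},\qquad T_s=2^s\log T<\sqrt T,\quad s\ge0.$$
On $J_s$ we have $\Delta_k\le C_0nT_s^{-c_0}$. Also $k\ge ne^{-2\sqrt{\log n}}\ge T_s^6$ for large $n$. So Lemma B.4 applies with $T_s$ in place of $T$.

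Borell's inequality gives $\mathbb P(\sup_{[0,1]}U>0.9u_n)\le Ce^{-0.4u_n^2}=CT^{-0.8}$. Consequently,
$$\sum_s\mathbb P\Big(\max_{J_s}Z_k^\circ>0.9u_n\Big)\le C\sum_s\big(T_sT^{-0.8}+T_s^{-c_0/10}\big)\le C\big(T^{-0.3}+(\log T)^{-c_0/10}\big)\to0 .$$

*Part (b).* For large $n$, apply Lemma B.4 with $I=\{1,\dots,\kappa_n\}$, $T=n^{1/6}$ and $c=\min(1,6\epsilon)$. This proves the bound for $\max_IZ_k^\circ$. By (A.2) and (B.2), $|M_n-\max_IZ_k^\circ|\le n^{-1/4}$ outside an event of polynomially small probability. The anti-concentration bound (C4) completes the proof. ∎

### A.4. Proof of Proposition 3.1

Let $\mathcal X=\prod_{s\ge1}\{1,\dots,b_s\}$ carry the uniform product measure and the metric
$$\rho(x,y)=\sum_s\lambda_s(x_s+y_s)\mathbf 1\{x_s\ne y_s\},\qquad\text{where }\lambda_s>2\sum_{r>s}\lambda_rb_r .$$
This space is compact, and distances from a given point are ordered lexicographically by their summands. Take $b_1=2$ and $b_s=n_s^3$ for $s\ge2$. The integer $n_s$ will be chosen after $b_1,\dots,b_{s-1}$.

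At sample size $n=n_s$, the first $s-1$ coordinates split the sample uniformly into $L=b_1\cdots b_{s-1}$ clusters. With probability at least $1-1/n$, the $s$th coordinates are distinct; use them to rank the points within each cluster. For $k$ below the smallest cluster size, two points are adjacent exactly when they share a cluster and one of them has rank at most $k$. The law of these graphs depends only on $n$ and $L$.

Fix $L$, let $n\to\infty$, and put $\kappa=\lfloor n^{1/8}\rfloor$. Define two vectors in $\mathbb R^L$:

* $\Sigma(k)$ lists the cluster sums of the responses of rank at most $k$.
* $V$ lists the cluster sums of the responses of rank greater than $\kappa$, after subtracting the mean of all such responses.

Then $V$ is independent of $(\Sigma(k))_{k\le\kappa}$, and $|V|^2/n\Rightarrow\chi^2_{L-1}/L$. Expanding $\hat h_{ij}=(Y_i-\bar Y)(Y_j-\bar Y)$ gives, uniformly in $k\le\kappa$,
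$$\hat S_k=\langle V,\Sigma(k)\rangle+O_P(\kappa^2),\qquad m_k=nk-O(\kappa^2).$$

For fixed $v\in\mathbb R^L$, result (C3) gives $u_n^{-1}\max_{k\le\kappa}\langle v,\Sigma(k)\rangle/\sqrt k\to|v|$ in probability. The convergence is uniform on compact sets, because the left side is Lipschitz in $v$ with an $O_P(1)$ constant. Since $\hat\sigma\to1$ in probability,
$$u_n^{-1}\max_{k\le\kappa}Z_k\Rightarrow(\chi^2_{L-1}/L)^{1/2}.$$
We may therefore choose $n_s\ge s$ so large that $\mathbb P(M_n>u_n+1)\ge\mathbb P(\chi^2_{L-1}>L)-1/s$ at $n=n_s$. The right side tends to $1/2$ as $s\to\infty$, and $c_{n,\alpha}<u_n+1$ for large $n$. ∎

### A.5. Proof of Theorem 4.1

*Power of the scan test.* Let $k$ witness $\boldsymbol\nu\in\mathcal A_n(t)$. Since $\|\delta_i\|\le C\gamma$,
$$u_n+t\le\Lambda_k\le C\sqrt{nk}\,\gamma^2\le C\sqrt{n/k}\,/\log n .$$
Thus $k\le n/\log n$ for large $n$, and Lemma B.5 applies. It gives $c_{n,\alpha}\hat\sigma/\sigma=u_n+o_P(1)$, and hence $\mathbb P_{\boldsymbol\nu}(Z_k>c_{n,\alpha})\ge\Phi(t)-o(1)$ uniformly.

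*The lower bound.* Let $\mathbb P_0=\nu^{\otimes n}$. Let $h(y,y')$ be the kernel centered at $\nu$, and write $h_{ij}=h(Y_i,Y_j)$. Fix $\varepsilon>0$, and put
$$u=u_n+t+\varepsilon,\qquad w=u_n-\varepsilon,\qquad R=\lceil\log n\rceil,\qquad J=\Big\lfloor\frac{\log n}{10\log R}\Big\rfloor .$$
For $1\le a\le J$, let $k_a=R^a\le n^{1/10}$ and
$$Q_a=\frac1{\sigma\sqrt{m_{k_a}}}\sum_{\mathcal E_{k_a}}h_{ij},\qquad L_a=\frac{e^{uQ_a}}{\mathbb E_0e^{uQ_a}},\qquad d\mathbb P_a=L_a\,d\mathbb P_0 .$$
All limits below are uniform in the indices $a\ne b$.

*Step 1: exponential moments.* For $|s|,|s'|\le3u$, the variable $sQ_a+s'Q_b$ is a sum of at most $n^{1.1}$ edge terms. Each is bounded by $Cu/\sqrt n$, and their dependency graph has degree at most $Cn^{0.1}$. Also $0\le\mathbb E_0Q_aQ_b\le2R^{-1/2}=o(u^{-2})$. By (C5),
$$\log\mathbb E_0e^{sQ_a+s'Q_b}=\tfrac12(s^2+s'^2)+o(1). \tag{A.3}$$
Hence $Q_a-u\Rightarrow N(0,1)$ under $\mathbb P_a$. Moreover $\mathbb E_0L_aL_b\to1$, and $(Q_a-u,Q_b-u)\Rightarrow N(0,I_2)$ under the density proportional to $L_aL_b$.

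*Step 2: $\mathbb P_a$ is essentially a mixture over $\mathcal A_n(t)$.* Write $k=k_a$ and $\theta=u/(\sigma\sqrt{m_k})$. To each $e\in\mathcal E_k$ attach an independent, jointly measurable, centered Gaussian process $\zeta_e$ with covariance $h$. Set
$$F_i(y)=\exp\Big\{\sqrt\theta\sum_{e\ni i}\zeta_e(y)-\tfrac12\theta d_ih(y,y)\Big\}.$$
Then $\mathbb E_\zeta\prod_iF_i(Y_i)=e^{uQ_a}$. Tilt the joint law of $\zeta$ and the responses by a density proportional to $\prod_iF_i(Y_i)$. The responses now have law $\mathbb P_a$. Given $\zeta$, they are independent with laws $d\nu_i\propto F_i\,d\nu$.

Given the responses, the tilt shifts $\zeta_{\{i,j\}}$ by $\sqrt\theta\{h(\cdot,Y_i)+h(\cdot,Y_j)\}$. So for each fixed $y$, $\log F_i(y)$ is conditionally Gaussian, with mean and variance $O(\theta d_i)=O(n^{-2/5})$. Minkowski's inequality gives
$$\Big\|\int|F_i-1|\,d\nu\Big\|_q\le C_qn^{-1/5}\qquad\text{for every }q.$$
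By a union bound, $\gamma\le n^{-1/8}$ with probability tending to one. On this event $k\gamma^2\le1/\log n$, so Lemma B.5 shows that $Z_k^\circ-\Lambda_k\Rightarrow N(0,1)$ conditionally on $\zeta$.

On the other hand, Lemma B.2, (A.3) and the Cauchy–Schwarz inequality give
$$\mathbb E_a|Z_k^\circ-Q_a|\le Ce^{u^2/2}\sqrt{k/n}\to0.$$
Thus $Z_k^\circ-u\Rightarrow N(0,1)$ unconditionally. Comparing characteristic functions yields $\mathbb Ee^{\mathrm is(\Lambda_k-u)}\to1$ for every real $s$. Therefore $\Lambda_k-u\to0$ in probability, and $\boldsymbol\nu\in\mathcal A_n(t)$ with probability tending to one.

*Step 3: truncation.* Let $\tilde L=J^{-1}\sum_aL_a\mathbf 1\{Q_a\le w\}$ and $\pi_0=\Phi(-t-2\varepsilon)$. By Step 1, $\mathbb E_0\tilde L\to\pi_0$, and the off-diagonal terms contribute $\pi_0^2+o(1)$ to $\mathbb E_0\tilde L^2$.

On $\{Q_a\le w\}$ we have $L_a\le e^{uw-u^2/2+o(1)}\le e^{w^2/2+o(1)}$. The diagonal terms therefore contribute at most
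$$Ce^{w^2/2}/J\le Ce^{-\varepsilon u_n}\log\log n\to0 .$$
So $\tilde L\to\pi_0$ in $L^2(\mathbb P_0)$. By Step 2,
$$\sup_{\boldsymbol\nu\in\mathcal A_n(t)}\mathbb E_{\boldsymbol\nu}(1-\psi_n)\ge\mathbb E_0[\tilde L(1-\psi_n)]-o(1)\ge\pi_0(1-\alpha)-o(1).$$
Let $\varepsilon\downarrow0$. ∎

### A.6. Proof of Theorem 4.2

Let $\theta_n=\mathbb E\|g_n(X)-\mathbb Eg_n(X)\|^2$, which is a fixed multiple of $\eta_K(\mu_n)$. We claim that some $k=k_n$ satisfies
$$\frac{\sqrt{nk}\,\theta_n}{u_n}\to\infty,\qquad\mathbb E\sum_{\mathcal E_k}\|g_n(X_i)-g_n(X_j)\|^2=o(nk\theta_n). \tag{A.4}$$

In case (a), the open ball around $X_1$ reaching its $k$th neighbor has mass stochastically at most $\mathrm{Beta}(k,n-k)$. The expectation in (A.4) is therefore $O(nk(k/n)^{2\beta/d_0})$, and we take $k=\lceil nr_n^{d_0/(2\beta)}\rceil$.

In case (b), let $k/n\to0$ slowly enough for the first condition. The distance to the $k$th neighbor then tends to zero in probability. So $\mathbb E\sum_{\mathcal E_k}\|f(X_i)-f(X_j)\|^2=o(nk)$ for bounded uniformly continuous $f$. By (G3) and density in $L^2(\mu_X;\mathcal H)$, the same holds for $f=g_0$. This proves the claim.

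Now condition on the covariates and use Lemma B.5. Since $n\theta_n\to\infty$ and $g_n$ is bounded, Chebyshev's inequality gives $\sum_i\|\delta_i\|^2=n\theta_n(1+o_P(1))$. As $d_i\ge k$, we obtain $V_k\ge nk\theta_n(1+o_P(1))$. By (A.4),
$$\sum_{\mathcal E_k}\langle\delta_i,\delta_j\rangle=\tfrac12V_k-\tfrac12\sum_{\mathcal E_k}\|\delta_i-\delta_j\|^2=\big(\tfrac12+o_P(1)\big)V_k .$$
The other two terms in (B.3) are $O_P(\sqrt{nk})$ and $O_P(\sqrt{kV_k})$, and both are $o_P(V_k)$. Since $\hat\sigma$ is bounded, $Z_k/u_n\to\infty$ in probability. ∎

## Appendix B. Some technical lemmas

In Lemmas B.1–B.3 the $Y_i$ are independent but need not be identically distributed, and each moment of $\|\xi_i\|$ is bounded uniformly in $i$. A function of $(Y_i)_{i\in S}$ is *canonical* if it integrates to zero in each argument.

**Lemma B.1.** *If the $f_S$ are canonical, $1\le|S|\le3$, and $q\ge2$, then $\|\sum_Sf_S\|_q^2\le C_q\sum_S\|f_S\|_q^2$.*

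*Proof.* Grouping the terms by $j=\max S$ gives martingale differences, to which (C1) applies. Within each group, place $Y_j$ in the initial σ-field and group by the next largest index. Repeat once more. ∎

**Lemma B.2.** *For an edge set $F$ of maximal degree $\Delta$, and $q\ge2$,*
$$\Big\|\sum_Fh_{ij}\Big\|_q\le C_q\sqrt{|F|},\qquad\Big\|\sum_F\big(\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle-h_{ij}\big)\Big\|_q\le C_q\sqrt{|F|\Delta/n}.$$
*If the $Y_i$ are i.i.d., (G1) holds and $q>2$, then for $0\le k\le l$ and any interval $I\subseteq\{1,\dots,n-1\}$,*
$$\Big\|\max_{k\le r\le l}|\hat S_r-\hat S_k|\Big\|_q\le C_q\sqrt{m_l-m_k}, \tag{B.1}$$
$$\Big\|\max_I|Z_k^\circ|\Big\|_q\le C_q\Big(1+\log\frac{\max I}{\min I}\Big)^{1/q}. \tag{B.2}$$

*Proof.* The first bound is Lemma B.1. The second sum equals $|F|\,\|\bar\xi\|^2-\langle\bar\xi,\sum_id_i\xi_i\rangle$, with degrees taken in $F$. Apply (C1) and Hölder's inequality, using $\sum_id_i^2\le2|F|\Delta$ and $|F|\le n\Delta$.

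In the i.i.d. case these bounds give $\|\hat S_l-\hat S_k\|_q\le C_q\sqrt{m_l-m_k}$, and (C2) yields (B.1). Thus the maximum of $|Z_k^\circ|$ over each dyadic block of $k$ is bounded in $L^q$. Summing $q$th moments over the blocks gives (B.2). ∎

**Lemma B.3.** *Let $W_1,\dots,W_p$ be symmetric matrices with nonnegative entries, zero diagonal and $\sum_{i<j}W_a(i,j)^2=1$. Suppose their operator norms are at most $\omega$ and their rows have Euclidean norm at most $\lambda$. Let $Q_a=\sum_{i<j}W_a(i,j)h_{ij}$, and let $Q^*$ be centered Gaussian with the same covariance matrix as $Q$. Then for smooth $F$ with bounded derivatives and $q\ge2$,*
$$|\mathbb EF(Q)-\mathbb EF(Q^*)|\le C_q\big(p^{2/q}\omega F_2+p\lambda F_3\big),$$
*where $F_2=\sup\sum_{a,b}|\partial_{ab}F|$ and $F_3=\sup\sum_{a,b,c}|\partial_{abc}F|$.*

*Proof.* Take $Q^*$ independent of $Q$, and put
$$Q^s=\sqrt s\,Q+\sqrt{1-s}\,Q^*,\qquad R_{aj}=\sum_iW_a(i,j)h_{ij},\qquad\Gamma_{ab}=\tfrac12\sum_jR_{aj}R_{bj}.$$
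Then $Q_a=\frac12\sum_jR_{aj}$ and $\mathbb E\Gamma_{ab}=\mathbb EQ_aQ_b$. The vector $Q^s-\sqrt sR_{\cdot j}$ does not involve $Y_j$, so
$$\mathbb E\big[R_{aj}\,\partial_aF(Q^s-\sqrt sR_{\cdot j})\big]=0.$$
Expand this identity around $Q^s$, and use Gaussian integration by parts for $Q^*$. This gives
$$\Big|\frac d{ds}\mathbb EF(Q^s)\Big|\le F_2\,\mathbb E\max_{a,b}|\Gamma_{ab}-\mathbb E\Gamma_{ab}|+F_3\sum_{a,j}\mathbb E|R_{aj}|^3 .$$
By Lemma B.1, the last sum is at most $C\sum_{a,j}|W_a(\cdot,j)|^3\le Cp\lambda$. It remains to show that $\|\Gamma_{ab}-\mathbb E\Gamma_{ab}\|_q\le C_q\omega$.

Write $2\Gamma_{ab}=\sum_{i,l,j}W_a(i,j)W_b(l,j)h_{ij}h_{lj}$, and let $\mathbb E_j$ integrate out $Y_j$. For $i\ne l$, the term $h_{ij}h_{lj}-\mathbb E_j[h_{ij}h_{lj}]$ is canonical in $(i,l,j)$, and $\mathbb E_j[h_{ij}h_{lj}]$ is canonical in $(i,l)$. For $i=l$, the term $h_{ij}^2-\mathbb Eh_{ij}^2$ is a sum of canonical terms in $(i,j)$, in $i$ and in $j$. Collecting terms and using the nonnegativity of the weights, Lemma B.1 gives
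$$\|\Gamma_{ab}-\mathbb E\Gamma_{ab}\|_q^2\le C_q\Big(\sum_j|W_a(\cdot,j)|^2|W_b(\cdot,j)|^2+\|W_aW_b\|_{\rm F}^2\Big)\le4C_q\omega^2 .$$
The last step uses that row norms are at most $\omega$ and that $\|W_b\|_{\rm F}^2=2$. ∎

**Lemma B.4 (Brownian approximation).** *Let the $Y_i$ be i.i.d., assume (G1), and fix $c\in(0,1]$ and $C_1>0$. Let $T\ge2$, and let $I$ be an integer interval such that*
$$\log\frac{\max I}{\min I}\le T,\qquad\Delta_k\le C_1n\min(T^{-c},kT^{-6})\quad\text{for all }k\in I.$$
*Then the Kolmogorov distance between $\max_IZ_k^\circ$ and $\max_IG_k$ is at most $CT^{-c/10}$.*

*Proof.* Rescale $K$ so that $\sigma=1$. Let $k_1=\min I$, and let $k_{a+1}$ be the first $k\in I$ with $m_k>(1+1/T)m_{k_a}$. This grid has $p\le CT^2$ points. Let $W_a$ be the adjacency matrix of $\mathcal G_{k_a}$ divided by $\sqrt{m_{k_a}}$. The $h_{ij}$ are orthonormal and the graphs are nested, so $(Q_a)$ has exactly the covariance matrix of $(G_{k_a})$.

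By (G1), the adjacency matrix of $\mathcal G_k$ equals $A+A^\top$, where $A\ge0$ has row sums at most $k$ and column sums at most $\Delta_k$. Schur's test gives $\|A\|\le\sqrt{k\Delta_k}$. We may therefore take
$$\omega=\max_I4\sqrt{\Delta_k/n}\le CT^{-c/2},\qquad\lambda=\max_I\sqrt{\Delta_k/m_k}\le CT^{-3}.$$

Put $q=32/c$ and $\epsilon=T^{-c/8}$, so that $p^{2/q}\le CT^{c/8}$. Use (B.1) between grid points, and the second bound of Lemma B.2 at grid points. This gives
$$\Big\|\max_IZ_k^\circ-\max_aQ_a\Big\|_q\le Cp^{1/q}T^{-c/2}.$$
The same bound holds for $\max_IG_k-\max_aG_{k_a}$. Each difference thus exceeds $\epsilon$ in absolute value with probability at most $CT^{-c/4}$.

Let $f(z)=\beta^{-1}\log\sum_ae^{\beta z_a}$ with $\beta=\epsilon^{-1}\log(2p)$, so that $0\le f(z)-\max_az_a\le\epsilon$. Take $F(z)=\chi((f(z)-x)/\epsilon)$, where $\chi$ is a fixed smooth step from $1$ to $0$ on $[0,1]$. Then $F_2\le C\epsilon^{-2}\log(2p)$ and $F_3\le C\epsilon^{-3}\log^2(2p)$. Lemma B.3 bounds the difference of expectations by
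$$C\big(T^{c/8-c/2+c/4}\log T+T^{-1+3c/8}\log^2T\big)\le CT^{-c/10}.$$
By (C4), undoing the shifts of size $O(\epsilon)$ costs at most $C\epsilon\sqrt{\log(2p)}$. ∎

**Lemma B.5.** *In the setting of Section 4.1, put $V_k=\sum_id_i\|\delta_i\|^2$. Then*
$$\hat S_k=\sum_{\mathcal E_k}\langle\delta_i,\delta_j\rangle+\sum_{\mathcal E_k}\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle+H_k,\qquad\mathbb EH_k^2\le C\Delta_kV_k. \tag{B.3}$$
*Assume (G1) and (G3). Then, uniformly over $\boldsymbol\nu$ and $k\le n/\log n$ with $k\gamma^2\le1/\log n$,*
$$Z_k^\circ-\Lambda_k\Rightarrow N(0,1),\qquad\hat\sigma=\sigma+O_P\big((\log n)^{-1/2}\big).$$

*Proof.* Substitute $\phi(Y_i)-\bar\phi=\delta_i+\xi_i-\bar\xi$. With $s_i=\sum_{j\sim i}\delta_j$, the cross term is $H_k=\sum_i\langle\xi_i,s_i-\bar s\rangle$. Hence $\mathbb EH_k^2\le C\sum_i\|s_i\|^2\le C\Delta_kV_k$.

Under the further assumptions, $\mathbb EH_k^2\le Ck\gamma^2m_k=o(m_k)$. Boundedness of $K$ gives $\mathbb Eh_{ij}^2=\sigma^2+O(\gamma)$. Now apply Lemma B.2, and Lemma B.3 with $p=1$ and $\lambda\le\omega\le C\sqrt{k/n}$. They show that the middle term of (B.3), divided by $\sigma\sqrt{m_k}$, is asymptotically standard normal. Finally, the argument for (A.2) gives $\hat\sigma^2=\sigma^2+O_P(\gamma+n^{-1/2})$. ∎

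## Appendix C. Auxiliary results

**(C1)** (Burkholder's inequality [6], combined with Minkowski's.) For Hilbert space valued martingale differences $D_j$ and $q\ge2$, we have $\|\sum_jD_j\|_q^2\le C_q\sum_j\|D_j\|_q^2$.

**(C2)** (Móricz [21, Theorem 1].) Let $q>2$ and $m_0\le\dots\le m_r$. If $\|S_l-S_k\|_q\le\sqrt{m_l-m_k}$ for all $k\le l$, then $\|\max_k|S_k-S_0|\|_q\le C_q\sqrt{m_r-m_0}$.

**(C3)** (Darling and Erdős [11].) As $T\to\infty$, the variable
$$\sqrt{2\log T}\sup_{0\le s\le T}e^{-s/2}B(e^s)-\Big(2\log T+\tfrac12\log\log T-\tfrac12\log(4\pi)\Big)$$
has limiting distribution function $\exp(-e^{-x})$. The same holds with the supremum replaced by $\max_{k\le e^T}S_k/\sqrt k$, where $S_k$ is a sum of $k$ bounded i.i.d. variables of mean $0$ and variance $1$.

**(C4)** (Anti-concentration [10, Theorem 3].) The maximum of $p$ jointly Gaussian standard normal variables falls in any given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log(2p)}$.

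**(C5)** (Cumulant bound [14, Chapter 9].) Let $S$ be a sum of $N$ centered variables, each bounded by $A$, with a dependency graph of maximal degree less than $D$. For $r\ge2$, its $r$th cumulant is at most $r^{r-2}N(2D)^{r-1}A^r$ in absolute value. Summing the cumulant series gives
$$\big|\log\mathbb Ee^S-\tfrac12\operatorname{Var}S\big|\le CND^2A^3\qquad\text{whenever }DA\le1/20.$$

**(C6)** (Chen and Shao [8, Theorem 2.7].) Let $S=\sum_iV_i$ have centered summands, unit variance and a dependency graph of maximal degree less than $D$. Then $\sup_x|\mathbb P(S\le x)-\Phi(x)|\le75D^{10}\sum_i\mathbb E|V_i|^3$.
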